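# A short proof of the asymptotics of the Lagrange distribution estimator with Tchebychev-Gauss points, with a corrected bias

Claude

*Autonomous unpublished manuscript*

Helali and Slaoui estimate a distribution function on $[-1,1]$ by interpolating the empirical distribution function at $m$ Tchebychev-Gauss points. We derive their variance expansion, uniform convergence, Chung-Smirnov property and asymptotic normality from one bound on an alternating sum, under their hypotheses or weaker ones. Their bias expansion is false as stated. We prove its correct form: for a distribution function of class $C^2$, the bias is $o(m^{-2})$ at each point where the third derivative exists, that is, wherever their leading term is defined.

**AMS 2000 subject classifications:** Primary 62G20; secondary 62G30, 41A05.

**Keywords and phrases:** Distribution estimator, Lagrange interpolation, Alternating sums, Chung-Smirnov property.

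## 1. INTRODUCTION

A continuous distribution function is naturally estimated by a continuous function. Given independent observations $X_1,\dots,X_n$ with distribution function $F$, one therefore often smooths the empirical distribution function $\widehat F_n$. Nadaraya [10] did this with a kernel, and Winter [13] obtained the Chung-Smirnov property for such estimators. On a compact interval, Babu et al. [1] used Bernstein polynomials, for which Leblanc [9] proved the same property.

For observations in $[-1,1]$, Helali and Slaoui [7] introduced the estimator

$$\widetilde F_{n,m}(x)=\sum_{k=1}^m\widehat F_n(x_k)\mathcal L_k(x),\tag{1}$$

where the $x_k$ are the zeros of the Tchebychev polynomial $T_m$ and the $\mathcal L_k$ are the associated Lagrange polynomials. Chebli et al. [4] later applied it to random effects. The main result of [7], its Proposition 3.1, asserts that for $F$ of class $C^2$ with density $f$ and for $x\in[-1,1]$,

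$$\operatorname{Bias}(\widetilde F_{n,m}(x))=\pi m^{-2}T_m(x)b(x)+o(m^{-2}),\tag{2}$$

$$\operatorname{Var}(\widetilde F_{n,m}(x))=n^{-1}F(x)(1-F(x))+O(n^{-1}m^{-1/2}),\tag{3}$$

where $b(x)=f(x)/2+f'(x)(x-1)/4-f''(x)(1-x)^2/12$. Three limit theorems follow it. The arguments use two lemmas on trigonometric sums, expansions of double sums over the nodes, the Lebesgue constant, Jackson's theorem and the Lindeberg-Feller theorem. Several steps, including the Cauchy-Schwarz step for (3) and the uniform bound on the random error, treat the $\mathcal L_k$ as nonnegative, although they change sign.

**Formula (2) is false.** For the uniform law, $F$ is affine, so the bias is zero for all $m\ge2$, whereas $b\equiv1/4$. We prove that the true coefficient of $m^{-2}$ is zero whenever $F$ is of class $C^2$ and $b(x)$ is defined. We prove (3) and the three limit theorems at full strength.

The proof has two steps. The bias is an alternating sum which, once regrouped, is a Riemann sum for an integral equal to zero. All the other results of [7] follow from the fact that the terms $\mathcal L_k(x)$ alternate in sign and decrease in modulus on each side of $x$. This makes $\widetilde F_{n,m}$ a small perturbation of $\widehat F_n$. None of the tools listed above is needed for these results.

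The ingredients are classical. The convergence of interpolation for functions of bounded variation goes back to Krylov [8] and Berman [2]. Bounding a tail sum of Lagrange polynomials by a single term is the idea of Wainerman's lemma, as used by Xiang [14]. We claim no novelty for Lemma A.1, which is of this type and is proved here in full. The regrouping is Euler's averaging device for alternating sums. Comparing a smoothed estimator directly with $\widehat F_n$ is familiar in the kernel case (see Fernholz [6]). Our contribution is to apply these ideas to (1) and to correct (2).

Section 2 fixes the notation and Section 3 states the results. Section 4 tests (2) on examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. ASSUMPTIONS AND NOTATIONS

Throughout, $F$ is a continuous distribution function on $\mathbb R$ with $F(-1)=0$ and $F(1)=1$. Its density, when there is one, is denoted by $f$. Derivatives at $\pm1$ are one-sided.

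**Definition 2.1.** For $\alpha\in(0,1]$ and $c>0$, we write $F\in Lip(\alpha,c)$ if $|F(x)-F(y)|\le c|x-y|^\alpha$ on $[-1,1]$. The inequality then holds on all of $\mathbb R$.

The smoothness assumption of [7] is

$(\mathcal A_1)$ $\quad F\in C^2[-1,1]$.

It implies that $f$ is bounded. We use the following notations:

- $\theta_k=(2k-1)\pi/(2m)$ for $k\in\mathbb Z$, and $x_k=\cos\theta_k$ for $1\le k\le m$;
- $T_m(\cos\theta)=\cos m\theta$ and $\mathcal L_k(x)=\prod_{j\ne k}(x-x_j)/(x_k-x_j)$;
- $A_m(x)=\sum_{k=1}^mF(x_k)\mathcal L_k(x)=\mathbb E\widetilde F_{n,m}(x)$;
- $\sigma^2(x)=F(x)(1-F(x))$ and $\|g\|=\sup_{[-1,1]}|g|$.

## 3. MAIN RESULTS

Propositions 3.1–3.4 are numbered as their counterparts in [7]. We begin with the first two moments.

**Proposition 3.1 (Bias and variance of $\widetilde F_{n,m}$).** *Let $x\in[-1,1]$.*

*i) If $(\mathcal A_1)$ holds and $f''(x)$ exists, then, as $m\to\infty$,*

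$$\operatorname{Bias}(\widetilde F_{n,m}(x))=o(m^{-2}).\tag{4}$$

*ii) If $F$ has a bounded density, in particular under $(\mathcal A_1)$, then for all $n,m\ge1$,*

$$\left|\operatorname{Var}(\widetilde F_{n,m}(x))-\frac{\sigma^2(x)}n\right|\le\frac{8\|f\|\,(1+\log(4m))}{nm}.\tag{5}$$

Inequality (5) is uniform in $x$ and sharper than (3). The existence of $f''(x)$ in i) is already implicit in (2), since $b(x)$ contains it. The identity $T_{2m}=2T_m^2-1$ shows that $T_m(x)$ never tends to zero. Hence, under $(\mathcal A_1)$, formula (2) holds exactly at the points where $b(x)=0$.

We next give the limit theorems, in which $m=m_n$.

**Proposition 3.2 (Uniform convergence of $\widetilde F_{n,m}$).** *For continuous $F$, if $n,m\to\infty$, then $\|\widetilde F_{n,m}-F\|\to0$ a.s.*

Chung [5] and Smirnov [12] showed that, for continuous $F$,

$$\limsup_{n\to\infty}\left(\frac{2n}{\log\log n}\right)^{1/2}\|\widehat F_n-F\|=1\quad\text{a.s.}\tag{6}$$

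**Proposition 3.3 (Chung-Smirnov property for $\widetilde F_{n,m}$).** *If $F\in Lip(\alpha,c)$ and $\sqrt n\,m^{-\alpha/2}\to0$, then $\|\widetilde F_{n,m}-\widehat F_n\|=O(n^{-1/2})$ a.s. Consequently, (6) holds with $\widetilde F_{n,m}$ in place of $\widehat F_n$.*

**Proposition 3.4 (Asymptotic normality of $\widetilde F_{n,m}$).** *For continuous $F$ and $x\in[-1,1]$, if $n,m\to\infty$, then*

$$n^{1/2}\left(\widetilde F_{n,m}(x)-A_m(x)\right)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2(x)),$$

*where $\mathcal N(0,0)$ is the point mass at $0$.*

In [7], Propositions 3.2 and 3.4 assume $(\mathcal A_1)$, and Proposition 3.3 asserts only that the upper limit is at most $1$.

Our last statement is a complement, and the preceding ones do not depend on it. It shows that the existence of $f''(x)$ cannot be dropped from (4), and that no other choice of $b$ makes (2) true under $(\mathcal A_1)$ alone.

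**Proposition 3.5 (Bias without a third derivative).** *Under $(\mathcal A_1)$, we have $\|A_m-F\|=O(m^{-2}\log m)$. For some $F$ satisfying $(\mathcal A_1)$, the sequence $m^2(A_m(0)-F(0))$ is unbounded.*

## 4. NUMERICAL EXAMPLES

Formula (2) can be tested without simulation. If $F$ is a polynomial of degree less than $m$ on $[-1,1]$, then $A_m=F$. Table 1 covers the uniform law and two beta laws used in [7], all rescaled to $[-1,1]$. We take $x=0$ and $m=8,12,16,\dots$, so that $T_m(0)=1$.

*Table 1. The quantity $m^2\operatorname{Bias}(\widetilde F_{n,m}(0))$.*

| Law | $f(x)$ | Limit according to (2) | Exact value |
|---|---|---|---|
| Uniform | $1/2$ | $\pi/4$ | $0$ |
| $\mathcal B(2,2)$ | $3(1-x^2)/4$ | $\pi/2$ | $0$ |
| $\mathcal B(3,2)$ | $3(1+x)^2(1-x)/4$ | $5\pi/16$ | $0$ |

The discrepancy comes from Lemma A.1 of [7], which evaluates $\sum_{k=1}^m(-1)^{k-1}\sin\theta_k$ as $\sin(\pi/(2m))$. Already for $m=2$, this sum is $\sin(\pi/4)-\sin(3\pi/4)=0$.

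## 5. CONCLUSION

The sign changes of the Lagrange polynomials rule out the positivity arguments available for Bernstein estimators, but their regular alternation is an effective substitute. It transfers the first-order behaviour of $\widehat F_n$ to $\widetilde F_{n,m}$ under the conditions of Section 3. Under $(\mathcal A_1)$, it also cancels the bias term of order $m^{-2}$ wherever $f''$ exists.

## APPENDIX A. PROOFS

Interpolation reproduces polynomials of degree less than $m$. In particular, $\sum_k\mathcal L_k=1$. Since $T_m'(x_k)=(-1)^{k-1}m/\sin\theta_k$, we have, for $x\neq x_k$,

$$\mathcal L_k(x)=\frac{T_m(x)}{T_m'(x_k)(x-x_k)}=(-1)^k\,\frac{T_m(x)}m\,\frac{\sin\theta_k}{x_k-x}.\tag{7}$$

Write the interpolation error of a unit step at $t$ as

$$D_m(x,t)=\sum_{k=1}^m\mathbb 1_{\{t\le x_k\}}\mathcal L_k(x)-\mathbb 1_{\{t\le x\}}.$$

Then

$$\widetilde F_{n,m}(x)=\widehat F_n(x)+\frac1n\sum_{i=1}^nD_m(x,X_i).\tag{8}$$

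**Lemma A.1.** *For $m\ge1$ and $x,t\in[-1,1]$, with the convention $1/0=\infty$,*

$$|D_m(x,t)|\le\min\left(2,\frac1{m|x-t|}\right).$$

*Proof.* If $x$ is a node, then $D_m(x,t)=0$, so suppose that it is not. Since $\sum_k\mathcal L_k=1$,

$$D_m(x,t)=\sum_{x_k\ge t}\mathcal L_k(x)\ \text{ if }t>x,\qquad D_m(x,t)=-\sum_{x_k<t}\mathcal L_k(x)\ \text{ if }t\le x.$$

Each sum runs over consecutive nodes on one side of $x$, so its terms alternate in sign by (7). Their moduli decrease as $x_k$ moves away from $x$, because $\sin\theta_k=\sqrt{1-x_k^2}$ and

$$\frac{d}{dy}\,\frac{\sqrt{1-y^2}}{y-x}=\frac{xy-1}{(y-x)^2\sqrt{1-y^2}}<0\qquad(|y|<1,\ y\ne x).$$

Thus the sum is either empty or bounded in modulus by the term $|\mathcal L_k(x)|$ whose node is nearest to $x$. This node satisfies $|x_k-x|\ge|t-x|$, so (7) gives the bound $1/(m|x-t|)$.

It remains to check that $|\mathcal L_k(x)|\le2$. Write $x=\cos\theta$ with $\theta\in[0,\pi]$, and put $u=(\theta-\theta_k)/2$ and $v=(\theta+\theta_k)/2$. Then $|x_k-x|=2|\sin u|\sin v$, while

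$$|T_m(x)|=|\cos m\theta-\cos m\theta_k|\le2|\sin mu|\le2m|\sin u|,$$

$$\sin\theta_k\le\sin\theta_k+\sin\theta\le2\sin v.$$

Substituting in (7) gives the claim. □

For a distribution function $G$ of a law on $[-1,1]$, set

$$\omega_m(G)=\sup_{x\in\mathbb R}\left[G(x+m^{-1/2})-G(x-m^{-1/2})\right].$$

Use the first bound of the lemma for $t\in(x-m^{-1/2},x+m^{-1/2}]$ and the second elsewhere. This gives

$$\int|D_m(x,t)|\,dG(t)\le2\omega_m(G)+m^{-1/2}.\tag{9}$$

Taking $G=\widehat F_n$ and using (8), we obtain

$$\|\widetilde F_{n,m}-\widehat F_n\|\le2\omega_m(\widehat F_n)+m^{-1/2}.\tag{10}$$

### A.1 Proof of Proposition 3.1

*Bias.* Let $m\ge4$, and let $R$ be $F$ minus its cubic Taylor polynomial at $x$. That polynomial is reproduced, so the bias equals $\sum_kR(x_k)\mathcal L_k(x)$.

The existence of $f''(x)$ gives $R''(t)=o(|t-x|)$. Integrating, $R'(t)=o(|t-x|^2)$ and $R(t)=o(|t-x|^3)$. Hence $g(t)=R(t)/(t-x)$ and its first two derivatives tend to $0$ as $t\to x$. With $g(x)=0$, we thus have $g\in C^2[-1,1]$.

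The function $h(\theta)=g(\cos\theta)\sin\theta$ is therefore odd, $2\pi$-periodic and of class $C^2$. We have

$$\begin{aligned}
A_m(x)-F(x)&=\frac{T_m(x)}m\sum_{k=1}^m(-1)^kh(\theta_k)\\
&=\frac{T_m(x)}{2m}\sum_{k=1}^{2m}(-1)^kh(\theta_k)\\
&=-\frac{T_m(x)}{4m}\sum_{j=1}^m\left[h(\theta_{2j-1})-2h(\theta_{2j})+h(\theta_{2j+1})\right].
\end{aligned}$$

The first line follows from (7), and both of its sides vanish if $x$ is a node. The second uses $\theta_{2m+1-k}=2\pi-\theta_k$, and the third uses $h(\theta_{2m+1})=h(\theta_1)$.

By the mean value theorem for second differences, the $j$th bracket equals $(\pi/m)^2h''(\xi_j)$ for some $\xi_j\in(\theta_{2j-1},\theta_{2j+1})$. Therefore

$$m^2\left(A_m(x)-F(x)\right)=-\frac{\pi T_m(x)}8\left[\frac{2\pi}m\sum_{j=1}^mh''(\xi_j)\right].$$

The last bracket is a Riemann sum of mesh $2\pi/m$, over one period, for the uniformly continuous function $h''$. It tends to $\int_0^{2\pi}h''=0$. Since $|T_m(x)|\le1$, this proves (4).

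*Variance.* Put $Y=\mathbb 1_{\{X_1\le x\}}$ and $D=D_m(x,X_1)$. By (8),

$$n\operatorname{Var}(\widetilde F_{n,m}(x))-\sigma^2(x)=\operatorname{Var}(Y+D)-\operatorname{Var}(Y)=\operatorname{Var}(D)+2\,\mathbb E[(Y-F(x))D].$$

As $|D|\le2$ and $|Y-F(x)|\le1$, the right side has modulus at most $4\,\mathbb E|D|$. By Lemma A.1,

$$\mathbb E|D|\le2\|f\|\int_0^2\min\left(2,\frac1{ms}\right)ds=\frac{2\|f\|\,(1+\log(4m))}m.$$

This proves (5). □

### A.2 Proof of Proposition 3.2

Since $\omega_m(\widehat F_n)\le\omega_m(F)+2\|\widehat F_n-F\|$, inequality (10) gives

$$\|\widetilde F_{n,m}-F\|\le5\|\widehat F_n-F\|+2\omega_m(F)+m^{-1/2}.$$

The first term tends to $0$ a.s. by the Glivenko-Cantelli theorem, and $\omega_m(F)\to0$ because $F$ is uniformly continuous. □

### A.3 Proof of Proposition 3.3

As $F$ is continuous, we can split $\mathbb R$ into $N=\lceil\sqrt n\,\rceil$ intervals, called cells, each of probability $1/N$. The number $B$ of observations $X_1,\dots,X_n$ in a given cell satisfies

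$$\mathbb P(B\ge2\sqrt n)\le e^{-2\sqrt n}\,\mathbb E e^B=e^{-2\sqrt n}\left(1+\frac{e-1}N\right)^n\le e^{-(3-e)\sqrt n}.$$

The series $\sum_n\lceil\sqrt n\,\rceil e^{-(3-e)\sqrt n}$ converges. By the Borel-Cantelli lemma, almost surely, for all large $n$, each cell contains at most $2\sqrt n$ observations.

The hypotheses give $\omega_m(F)\le2cm^{-\alpha/2}<1/N$ for large $n$. An interval $(x-m^{-1/2},x+m^{-1/2}]$ then contains no whole cell, so it meets at most two cells. Hence $\omega_m(\widehat F_n)\le4n^{-1/2}$. Moreover, $m^{-1/2}\le m^{-\alpha/2}\le n^{-1/2}$ for large $n$.

By (10), almost surely, $\|\widetilde F_{n,m}-\widehat F_n\|\le9n^{-1/2}$ for all large $n$. This is $o\big((n^{-1}\log\log n)^{1/2}\big)$, so (6) carries over to $\widetilde F_{n,m}$. □

### A.4 Proof of Proposition 3.4

By (8), the difference

$$n^{1/2}\left(\widetilde F_{n,m}(x)-A_m(x)\right)-n^{1/2}\left(\widehat F_n(x)-F(x)\right)$$

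is centred and has variance $\operatorname{Var}(D)$, where $D=D_m(x,X_1)$. By Lemma A.1 and (9),

$$\operatorname{Var}(D)\le2\,\mathbb E|D|\le4\omega_m(F)+2m^{-1/2}\to0.$$

The result follows from the central limit theorem for the binomial variable $n\widehat F_n(x)$ and Slutsky's lemma. □

### A.5 Proof of Proposition 3.5

The upper bound is classical. For $F\in C^2[-1,1]$, Jackson's theorem gives polynomials $p_m$ of degree less than $m$ with $\|F-p_m\|=O(m^{-2})$. The Lebesgue constant $\Lambda_m=\big\|\sum_k|\mathcal L_k|\big\|$ is $O(\log m)$ (see [3, 11] for these facts). Hence

$$\|A_m-F\|\le(1+\Lambda_m)\|F-p_m\|=O(m^{-2}\log m).$$

For the second assertion, consider the continuous linear functionals

$$E_m(g)=\sum_kg(x_k)\mathcal L_k(0)-g(0)$$

on $C^2[-1,1]$. Let $m$ be a multiple of $6$, and let $S$ be the set of nodes $\sin\varphi_j$, where $\varphi_j=(2j-1)\pi/(2m)$ and $1\le j\le m/6$. The sine has slope at least $1/\sqrt2$ on $[0,\pi/4]$, so each point of $S$ lies at distance more than $1/m$ from $0$ and from every other node. For $x_k=\sin\varphi_j\in S$, formula (7) gives $|\mathcal L_k(0)|=m^{-1}\cot\varphi_j\ge1/(4j)$.

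Fix $\psi\in C^2(\mathbb R)$ supported in $[-1/2,1/2]$ with $\psi(0)=1$, and put

$$g_m(t)=m^{-2}\sum_{x_k\in S}\operatorname{sign}(\mathcal L_k(0))\,\psi(m(t-x_k)).$$

The summands have disjoint supports, so $(g_m)$ is bounded in $C^2[-1,1]$. On the other hand,

$$m^2E_m(g_m)\ge\sum_{j=1}^{m/6}\frac1{4j}\to\infty.$$

By the uniform boundedness principle, $m^2E_m(g)$ is unbounded for some $g\in C^2[-1,1]$. Let $G(t)=g(t)+(1+\|g'\|)t$, which is strictly increasing. Then $F=(G-G(-1))/(G(1)-G(-1))$ defines a distribution function satisfying $(\mathcal A_1)$. Since $E_m$ vanishes on affine functions for $m\ge2$, the sequence $m^2E_m(F)=m^2(A_m(0)-F(0))$ is unbounded. □
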